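# Least-Squares Exploration Tolerates Unknown Misspecification for Exponentially Long, and No Longer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much misspecification least-squares value iteration (LSVI) tolerates when its exploration is tuned as if the linear model were exact. We consider $M$ cooperating agents, each playing $K$ episodes of horizon $H$ in its own Markov decision process (MDP). The MDPs are within an unknown error $\zeta$ of one $d$-dimensional linear MDP. Our results cover perturbed-history exploration (PHE), Langevin Monte Carlo (LMC) and upper confidence bounds (UCB), and are new already for one agent in a linear bandit.

When each agent draws its initial states i.i.d., none of the three methods needs to know $\zeta$. UCB has regret $\widetilde O(d^{3/2}H^2\sqrt{MK}+dH^2M+\sqrt d\,H^2\zeta MK)$, and PHE and LMC lose a further $\sqrt d$ in the last term. That term carries a single logarithmic factor, which we prove necessary. On a three-dimensional instance all three methods drift away from the optimal action, and their average regret grows like $\zeta\log K$ until it is constant. They therefore break down after $e^{\Theta(1/\zeta)}$ episodes.

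With arbitrary initial states they can break down after $\widetilde O(\zeta^{-2})$ episodes, which disproves the misspecified regret bound stated for PHE by Hsu et al. (2024). A team much larger than $\zeta^{-2}$ can fail after one episode, and discarding data at the start prevents this.

## 1 Introduction

Agents that pool their experience rarely face identical environments, and their features rarely describe any environment exactly. Both effects are usually modeled by assuming that every agent's MDP is within $\zeta$ of a common linear MDP [6, 9, 14]. After $n$ samples, this error can move the least-squares estimate by order $H\zeta\sqrt n$ in the norm of the Gram matrix. The usual confidence radius is only logarithmic in $n$, so optimism is lost after about $\zeta^{-2}$ samples.

The standard remedy enlarges the bonus or the injected noise by an amount proportional to $\zeta\sqrt n$ [9, 12, 14, 20]. This requires knowing $\zeta$. Lattimore, Szepesvári and Weisz [12] showed that LinUCB can fail without it. Methods for unknown $\zeta$ have since been built on elimination, layered regression or model selection [4, 12, 17, 18, 19]. These results do not describe the simpler algorithm that fits one regression to all its data and adds a vanishing perturbation.

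Hsu, Wang, Pajic and Xu [6] study two such algorithms for cooperating agents, CoopTS-PHE and CoopTS-LMC. Their LMC bound uses a temperature that depends on $\zeta$. Their PHE bound is stated with the tuning of the exact model, and they conclude that PHE is the more tolerant method. The PHE proof, however, reuses an estimate that holds only for $\zeta=0$. This leaves a basic question: *is least-squares exploration robust to misspecification that it has not been told about?*

**Our contributions** are the following.

- **Robustness without retuning (Theorem 4.2).** With i.i.d. initial states, the answer is yes for UCB, PHE and LMC. The error only needs to be small in mean square along policies. For UCB, the dependence of the misspecification term on $d$ is optimal up to logarithms.
- **A matching logarithmic drift (Theorem 4.6).** For fixed $d\ge3$ and $H=M=1$, once $K$ exceeds a power of $1/\zeta$, the worst-case average regret of these methods is $\Theta(\min\{1,\zeta\log K\})$. An arbitrarily small model error can thus end in constant average regret in a stationary environment, but only after exponentially many episodes.
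- **The roles of initial states and team size (Theorem 4.8).** With arbitrary initial states, the tolerance is only $\widetilde O((MK)^{-1/2})$, so the PHE bound of [6] is false as stated. With i.i.d. initial states, pooling all data from the start limits the tolerance to $\widetilde O(M^{-1/2})$. A slow start that does not use $\zeta$ removes this limit.

**Table 1.** Coefficient of $\zeta MK$ in the regret, with $\iota=\log(8dHMK/\delta)$.

| Algorithm | Coefficient | Tuned without $\zeta$ | Initial states |
|---|---|---|---|
| LSVI-UCB [9], $M=1$ | $\widetilde O(dH^2)$ | no | arbitrary |
| Fed-LSVI [14] | $\widetilde O(dH^2)$ | no | arbitrary |
| CoopTS-LMC [6] | $\widetilde O(d^{3/2}H^2)$ | no | arbitrary |
| CoopTS-PHE [6] | $\widetilde O(dH^2)$, disproved here | yes | arbitrary |
| **UCB (this paper)** | $O(\sqrt d\,\iota H^2)$ | yes | i.i.d. |
| **PHE and LMC (this paper)** | $O((d\sqrt\iota+\sqrt d\,\iota)H^2)$ | yes | i.i.d. |
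| **Lower bound for all three, $d=3$, $H=1$** | $\Omega(\min\{\log K,1/\zeta\})$ | yes | i.i.d. |

## 2 Preliminary

Agent $m\in[M]$ acts in an MDP with states $\mathcal S$, finitely many actions $\mathcal A$, horizon $H$ and transitions $P_{m,h}$. Rewards lie in $[0,1]$ and have means $r_{m,h}$. We write $z=(s,a)$. Given their policies, the agents generate independent trajectories.

Except in Theorem 4.8(a), the initial state $s^k_{m,1}$ of episode $k$ is a fresh draw from an unknown distribution $\rho_m$, which may depend on the agent. We write $\mathbb E_m^\pi$ for the expectation over a trajectory of policy $\pi$ in the $m$-th MDP started from $\rho_m$. Let $V^\pi_{m,h}$ be the value function and $\pi_m^*$ an optimal policy. If agent $m$ plays $\pi_m^k$ in episode $k$, then

$$\mathrm{Regret}(K)=\sum_{m=1}^M\sum_{k=1}^K\big[V^{\pi_m^*}_{m,1}(s^k_{m,1})-V^{\pi_m^k}_{m,1}(s^k_{m,1})\big].$$

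**Definition 2.1 (Misspecification).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be known, with $\|\phi\|\le1$. Let $\theta_h\in\mathbb R^d$ and the vector measures $\mu_h$ satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. Suppose that functions $\zeta_{m,h}$ with values in $[0,1]$ satisfy

$$|r_{m,h}(z)-\phi(z)^\top\theta_h|\le\zeta_{m,h}(z),\qquad \tfrac12\|P_{m,h}(\cdot|z)-\phi(z)^\top\mu_h\|_1\le\zeta_{m,h}(z),$$

the second condition being required for $h<H$. The MDPs are *$\zeta$-misspecified* if, for every $h$,

$$\frac1M\sum_{m=1}^M\sup_\pi\mathbb E_m^\pi\big[\zeta_{m,h}(z_h)^2\big]\le\zeta^2 .$$

The uniform model of [6, 9] is the case $\zeta_{m,h}\equiv\zeta$. All our lower bounds hold in that case, with identical agents.

Throughout, $\delta\in(0,1)$, $\iota=\log(8dHMK/\delta)$, and $C$ denotes absolute constants.

## 3 Algorithm Design

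### 3.1 Unified Algorithm Framework

We use cooperative LSVI [3, 6]. At step $h$, agent $m$ holds the transitions that the server had at the last synchronization, together with its own later ones. Index them by $j$, with features $\phi_j=\phi(z_j)$, observed rewards $r_j$ and next states $s_j'$.

**Algorithm 1.** In episode $k$, each agent $m$ does the following.

1. Set $V^k_{m,H+1}=0$. For $h=H,\dots,1$, form the targets $y_j=r_j+V^k_{m,h+1}(s'_j)$ and compute
$$\Lambda^k_{m,h}=I+\sum_j\phi_j\phi_j^\top,\qquad \widehat w^k_{m,h}=(\Lambda^k_{m,h})^{-1}\sum_j\phi_jy_j .$$
Let $Q^k_{m,h}$ be $\phi^\top\widehat w^k_{m,h}+b^k_{m,h}$ clipped to $[0,H-h+1]$, where $b^k_{m,h}$ is the exploration term. Set $V^k_{m,h}(s)=\max_aQ^k_{m,h}(s,a)$.
2. Play the greedy policy $\pi_m^k$, breaking ties by a fixed order, and record the trajectory.
3. Request a synchronization if, for some $h$, the log-determinant of the agent's Gram matrix exceeds that of the server's by more than $1/M$. Both matrices include $I$.

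A synchronization shares all recorded data. Additional synchronizations are allowed. The trigger has a constant threshold, as in [16], in place of the time-dependent threshold of [6]. It causes $\widetilde O(dHM^2)$ messages (Lemma B.1).

**Optional slow start.** Fix $M_0\ge1$ such that $M/M_0$ is a power of two, and put

$$K_0=\lceil25dH\iota\rceil,\qquad M_i=\min\{M,2^iM_0\},\qquad n_i=2^iM_0K_0 .$$

Split the episodes into consecutive epochs $I_0,I_1,\dots$ of lengths $n_i/M_i\ge K_0$. In epoch $i$, each trajectory is recorded with probability $M_i/M$, using an independent coin tossed before the episode. The choice $M_0=M$ records everything and is the *plain* algorithm. For it, epochs appear only in the analysis. We call the choice $M_0\in[1,2)$ a *slow start*.

### 3.2 Exploration Strategies

We drop the indices $m,k,h$. Let $c$ be a sufficiently large absolute constant. No parameter below depends on $\zeta$.

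**UCB [9].** Set $b(z)=B\|\phi(z)\|_{\Lambda^{-1}}$, with $B=2\beta$ and $\beta=cdH\sqrt\iota$. For $H=1$, take $\beta=c\sqrt{d\iota}$, which gives LinUCB.

The two randomized strategies draw vectors $\widetilde w_1,\dots,\widetilde w_N$ and use $b(z)=\max_n\phi(z)^\top(\widetilde w_n-\widehat w)$. Their parameters are

$$N=\lceil30\iota\rceil,\qquad\beta=cH\sqrt d\,\iota,\qquad\sigma=3\beta,\qquad B=6\sigma\sqrt{d+\iota}.$$

**PHE [6, 7].** Each $\widetilde w_n$ minimizes $\sum_j(y_j+\epsilon_j-\phi_j^\top w)^2+\|w+\xi\|^2$, with fresh $\epsilon_j\sim\mathcal N(0,\sigma^2)$ and $\xi\sim\mathcal N(0,\sigma^2I)$.

**LMC [6, 8].** Let $\mathcal L(w)=\sum_j(y_j-\phi_j^\top w)^2+\|w\|^2$. Each $\widetilde w_n$ starts from its value in the previous episode, initially $0$, and makes $J$ steps

$$w\leftarrow w-\eta\nabla\mathcal L(w)+\sqrt{6\eta}\,\sigma\,\mathcal N(0,I).$$

Here $\eta=1/(4\lambda_{\max}(\Lambda))$ and $J=\lceil2\log(4BMK)\,\lambda_{\max}(\Lambda)/\lambda_{\min}(\Lambda)\rceil$.

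We take logarithmically many samples, as in [11], rather than the $\widetilde O(d)$ of [6]. The reason is that covering a maximum of $N$ linear functions involves $Nd$ parameters.

## 4 Theoretical Analysis

### 4.1 Robustness Without Retuning

The analysis uses three properties of the exploration term. Let $m_j$ be the agent that generated sample $j$.

**Definition 4.1.** Let $B\ge2\beta$ and $\beta\ge21H\sqrt{d\iota}$. A strategy is *$(\beta,B)$-calibrated* if, with probability at least $1-\delta/2$, the following hold for all $m,k,h$.

- **(C1)** $\big\|\sum_j\phi_j\big[y_j-(r_{m_j,h}+P_{m_j,h}V^k_{m,h+1})(z_j)\big]\big\|_{\Lambda^{-1}}\le\beta/2$.
- **(C2)** $|b(z)|\le B\|\phi(z)\|_{\Lambda^{-1}}$ for all $z$.
- **(C3)** $b(z)\ge2\beta\|\phi(z)\|_{\Lambda^{-1}}$, except on a set that $\pi_m^*$ visits at step $h$ with probability at most $1/(H^2MK)$.

For $B\ge1$, a strategy is *$B$-bounded* if (C2) holds for all $m,k,h$ with probability at least $1-\delta/2$.

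**Theorem 4.2.** Run Algorithm 1 with a $(\beta,B)$-calibrated strategy on $\zeta$-misspecified MDPs. Suppose that $M_0H\zeta^2\le1$ or $M_0<2$. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le C\Big[BH\sqrt{d\iota MK}+dH^2M\iota^2+H^2\sqrt{d\iota}\,\Big(\frac B\beta+\sqrt\iota\Big)\zeta MK\Big].$$

The plain algorithm is therefore covered when $M=1$ or $MH\zeta^2\le1$. The slow start is covered for all $M$ and $\zeta$.

**Proposition 4.3.** The three strategies of Section 3.2 are $(\beta,B)$-calibrated.

**Corollary 4.4.** In the setting of Theorem 4.2,

$$\mathrm{Regret}(K)\le\widetilde O\big(d^{3/2}H^2\sqrt{MK}+dH^2M\big)+CH^2\zeta MK\cdot\begin{cases}\sqrt d\,\iota&\text{for UCB},\\ d\sqrt\iota+\sqrt d\,\iota&\text{for PHE and LMC}.\end{cases}$$

In particular, LinUCB with a fixed action set or i.i.d. contexts has regret $\widetilde O(d\sqrt K+\sqrt d\,\zeta K)$.

**Remark 4.5.** Up to logarithms, no algorithm can improve the factor $\sqrt d$, even if it knows $\zeta$ [12].

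Our proof uses optimism only for the first $\beta^2/(H\zeta)^2$ or so samples. By then, the agents have played policies that are within $\mathrm{poly}(d,H,\iota)\,\zeta$ of optimal. Later estimates may badly undervalue $\pi_m^*$, but they remain accurate along policies that the data cover well. A greedy policy is therefore nearly as good as a well-covered earlier policy. We chain this comparison across doublings of the sample size and lose a multiple of $\zeta$ at each one.

### 4.2 Limits of the Tolerance

The loss at each doubling does occur.

**Theorem 4.6 (Logarithmic drift).** There are absolute constants $c_0,\zeta_0>0$ with the following property. Let $0<\zeta\le\zeta_0$ and $K\ge(B\iota/\zeta)^{40}$. There is a $\zeta$-misspecified instance with $d=3$, $H=1$, deterministic rewards and initial states uniform on four states, such that the plain algorithm with any $B$-bounded strategy, synchronized after every episode, satisfies

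$$\mathrm{Regret}(K)\ge c_0\min\{1,\zeta\log K\}\,MK$$

with probability at least $1-\delta$. For $K\ge e^{1/\zeta}$, the instance does not depend on $K$.

For the three strategies, $B$ is polylogarithmic in $K$. Padding the features with zeros and comparing with Corollary 4.4 gives the exact rate.

**Corollary 4.7.** Fix $d\ge3$ and $\delta<1/2$, and let $H=M=1$. For all large $K$ and all $\zeta\in[K^{-1/41},\zeta_0]$, the worst-case regret of UCB, PHE and LMC at confidence $1-\delta$ is $\Theta(K\min\{1,\zeta\log K\})$.

The assumptions on initial states and team size are also needed. The next example follows the idea of the LinUCB counterexample in [12].

**Theorem 4.8.** For each $\zeta\in(0,1]$, there is a $\zeta$-misspecified instance with $d=2$ and $H=1$ on which the plain algorithm has $\mathrm{Regret}(K)\ge MK/8$ with probability at least $1-\delta$, in each of the following cases.

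- **(a)** The strategy is $B$-bounded, $4$ divides $K$, $MK\zeta^2\ge5000B^2$, and the initial states follow a suitable deterministic sequence.
- **(b)** The strategy is one of those in Section 3.2, $M\zeta^2\ge5000B^2$, and the initial states are i.i.d. uniform.

**Remark 4.9.** The misspecified PHE theorem of [6] allows arbitrary initial states, and its noise level does not depend on $\zeta$. Take $M=H=1$, $d=2$ and $\zeta=K^{-1/4}$. Gaussian tail bounds make that algorithm $\widetilde O(1)$-bounded, and synchronization plays no role. The theorem asserts regret $\widetilde O(K^{3/4})$, whereas part (a) gives $K/8$.

The gap is in its optimism lemma, which omits the term $H\zeta\sqrt{MK}$ from the regression error. Our example does not contradict the special case $\zeta=O(\sqrt{d/(MK)})$ highlighted in [6].

## 5 Conclusion

With stationary initial states, least-squares exploration needs no knowledge of the model error. For fixed $d$ and $H$, the plain algorithm has small average regret when $K$ is large and $\zeta\ll\min\{M^{-1/2},1/\log K\}$. Both restrictions are necessary, the first up to logarithmic factors, and a slow start removes the first.

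Our lower bounds are for $H=1$. We do not know whether the product $\sqrt d\,H^2\log K$ is necessary, or whether PHE and LMC need their additional $\sqrt d$. The chaining argument mainly uses the fact that confidence widths decrease, so nonlinear function classes are a natural next case.

## Appendix A. Related Work

**Cooperative reinforcement learning.** Cooperative LSVI with UCB was introduced in [3] and made asynchronous in [16]. Hsu et al. [6] brought in the randomized strategies of [7, 8]. Fed-LSVI [14] avoids sending trajectories and treats the same misspecified model, with a bonus that depends on $\zeta$.

**Unknown misspecification.** For a single learner, specially designed algorithms adapt to $\zeta$ in bandits [4, 12, 17] and in linear MDPs [18, 19]. Several of them allow arbitrary initial states. Misspecification averaged along policies is studied in [13]. Closest in spirit is [10], which identifies an initial period in which the model error is below the statistical error, tests for its end, and then reverts to an earlier policy. We use such a period only in the analysis, and bound what happens when learning simply continues.

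**Unmodified algorithms.** To our knowledge, earlier positive results without inflation require a very small error [5], an error proportional to the suboptimality gap [15], or special structure of the instance [2]. The negative result in [12] changes the contexts over time. The drift in Theorem 4.6 is produced by the learner's own choices in a stationary environment.

## Appendix B. Proof of the Regret Bound

### B.1 Supporting Lemmas

Let $\bar\Lambda_h^k$ be $I$ plus the Gram matrix of all step-$h$ samples recorded before episode $k$. The width $u_h^k(z)=\|\phi(z)\|_{(\bar\Lambda_h^k)^{-1}}$ is at most $1$ and is nonincreasing in $k$. Define the Bellman residual

$$l^k_{m,h}=Q^k_{m,h}-r_{m,h}-P_{m,h}V^k_{m,h+1}.$$

The average suboptimality and average width of episode $k$ are

$$g_k=\frac1M\sum_m\mathbb E_{s\sim\rho_m}\big[V^{\pi_m^*}_{m,1}(s)-V^{\pi_m^k}_{m,1}(s)\big],\qquad \omega_k=\frac1M\sum_{m,h}\mathbb E_m^{\pi_m^k}\big[u_h^k(z_h)\big].$$

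For $k\in I_i$, put

$$X_{k,h}=\frac{M_i}M\sum_m\mathbb E_m^{\pi_m^k}\big[u_h^k(z_h)^2\big],\qquad Y_k=\sum_h\min\{1,X_{k,h}\}.$$

Call episode $k$ *regular* if $Y_k<1$. In that case $Y_k=\sum_hX_{k,h}$, and Cauchy–Schwarz gives

$$\omega_k\le\sqrt{HY_k/M_i}.\tag{1}$$

Finally, let

$$\chi_i=4H\zeta\sqrt{n_i},\qquad R_i=4B+2\chi_i,\qquad L=24dH\iota .$$

**Lemma B.1 (Synchronization).** We always have $\Lambda^k_{m,h}\succeq\bar\Lambda_h^k/3$. At most $dHM\log(1+MK)$ synchronizations are requested.

**Lemma B.2 (Residuals).** Outside an event of probability $\delta/8$, conditions (C1) and (C2) imply, for all $m,h,z$ and $k\in I_i$,

$$|l^k_{m,h}(z)|\le R_i\,u_h^k(z)+2H\zeta_{m,h}(z).$$

If also $\chi_i\le\beta$ and the inequality in (C3) holds at $z$, then $l^k_{m,h}(z)\ge-2H\zeta_{m,h}(z)$.

**Lemma B.3 (Total width).** With probability at least $1-\delta/8$, we have $\sum_{k\le K}Y_k\le L$.

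**Lemma B.4 (Two comparisons).** Assume (C3) and the conclusions of Lemma B.2. For $k\in I_i$,

$$g_k\le R_i\omega_k+4H^2\zeta+\frac1{MK}\qquad\text{if }\chi_i\le\beta,\tag{2}$$

$$g_k\le g_{k'}+R_i(\omega_{k'}+\omega_k)+4H^2\zeta\qquad\text{for every }k'\le k.\tag{3}$$

Inequality (3) does not use optimism.

### B.2 Regret Analysis

*Proof of Theorem 4.2.* If $M_0<2$ and $M_0H\zeta^2>1$, then $H\zeta>1/\sqrt2$ and the claim follows from $\mathrm{Regret}(K)\le HMK$. The same bound settles $K\le K_0$. So assume $M_0H\zeta^2\le1$ and $K>K_0$.

By Azuma's inequality applied to the initial states, with probability at least $1-\delta/8$,

$$\mathrm{Regret}(K)\le M\sum_kg_k+H\sqrt{2MK\iota}.$$

We work on the intersection of this event with those of Definition 4.1 and Lemmas B.2 and B.3. It has probability at least $1-\delta$.

**The optimistic period.** Since $K_0\le26dH\iota$,

$$\chi_0^2=16H^2\zeta^2M_0K_0\le416H^2d\iota\le\beta^2.$$

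Let $i_0\ge0$ be the last index with $\chi_{i_0}\le\beta$. If $\zeta=0$, set $i_0=\infty$, so that only (2) is used below. Write $\kappa=B/\beta$. From $\beta<\sqrt2\chi_{i_0}$ we get

$$R_i\le\chi_i\big(2+6\kappa\,2^{-(i-i_0)/2}\big)\qquad(i\ge i_0).$$

Also $R_{i+1}\le\sqrt2R_i$, and at most $\log_2(2MK)\le2\iota$ epochs meet $[K]$.

**One reference episode per epoch.** For each epoch $I_i\subseteq[K]$ with $i\ge i_0$, let $L_i=\sum_{k\in I_i}Y_k$, and let $k_i$ minimize $Y_k$ over $I_i$. Since $|I_i|\ge K_0>L$, this episode is regular. By (1),

$$\omega_{k_i}\le\sqrt{\frac{HL_i}{|I_i|M_i}}=\sqrt{\frac{HL_i}{n_i}}.$$

The factor $\sqrt{n_i}$ cancels against the one in $\chi_i$. Since $\sum_iL_i\le L$, Cauchy–Schwarz gives

$$\sum_iR_i\omega_{k_i}\le4H^{3/2}\zeta\sum_i\sqrt{L_i}\big(2+6\kappa\,2^{-(i-i_0)/2}\big)\le CH^2\zeta\sqrt{d\iota}\,(\sqrt\iota+\kappa).\tag{4}$$

**Chaining.** Let $k\in I_i\cap[K]$. If $i\le i_0$, apply (2). Otherwise, apply (2) to $k_{i_0}$, and then apply (3) along $k_{i_0},k_{i_0+1},\dots,k_{i-1},k$. Each reference episode $k_j$ contributes $(R_j+R_{j+1})\omega_{k_j}\le3R_j\omega_{k_j}$. There are at most $2\iota$ terms $4H^2\zeta$. In both cases, (4) yields

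$$g_k\le R_i\omega_k+CH^2\zeta\sqrt{d\iota}\,(\sqrt\iota+\kappa)+\frac1{MK}.\tag{5}$$

**Summation.** At most $L$ episodes are irregular, and at most $K_0\log_2M$ lie in epochs with $M_i<M$. Together they contribute at most $CdH^2M\iota^2$ to $M\sum_kg_k$.

For every other episode, $M_i=M$ and $|I_i|\le2K$, so $R_i\le4B+12H\zeta\sqrt{MK}$. By (1) and Cauchy–Schwarz, these episodes satisfy

$$M\sum_kR_i\omega_k\le\big(4B+12H\zeta\sqrt{MK}\big)\sqrt{HMKL}.$$

Summing (5) and substituting $L=24dH\iota$ proves the theorem. ∎

## Appendix C. Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

Let $S$ be the server's regularized Gram matrix, and let $G_m$ be the Gram matrix of agent $m$'s unshared samples. At the start of an episode,

$$\log\det(I+S^{-1/2}G_mS^{-1/2})\le1/M.$$

Hence $G_m\preceq(e^{1/M}-1)S\preceq2S/M$. It follows that $\bar\Lambda=S+\sum_mG_m\preceq3S\preceq3\Lambda$.

Each requested synchronization raises $\sum_h\log\det S_h$ by more than $1/M$. This sum lies in $[0,dH\log(1+MK)]$. ∎

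### C.2 Proof of Lemma B.2

Fix $h$ and sum $\zeta_{m_j,h}(z_j)^2$ over all recorded samples. An episode of epoch $i$ contributes conditional mean at most $M_i\zeta^2$, and $n_0+\dots+n_i<2n_i$. Apply Lemma E.2 with $\delta'=e^{-2\iota}$ and take a union bound over $h$. With probability at least $1-\delta/8$, every dataset used in epoch $i$ satisfies

$$\sum_j\zeta_{m_j,h}(z_j)^2\le4n_i\zeta^2+2\iota .$$

Let $V=V^k_{m,h+1}$, which takes values in $[0,H-1]$. Put $w=\theta_h+\int V\,d\mu_h$, so that $\|w\|\le H\sqrt d$. For every agent $m'$, the function

$$e_{m'}=r_{m',h}+P_{m',h}V-\phi^\top w$$

satisfies $|e_{m'}|\le2H\zeta_{m',h}$. With $\xi_j$ denoting the bracket in (C1),

$$\widehat w-w=\Lambda^{-1}\Big(\sum_j\phi_j\xi_j+\sum_j\phi_je_{m_j}(z_j)-w\Big).$$

By (C1), Lemma E.1 and the lower bound on $\beta$,

$$\|\widehat w-w\|_\Lambda\le\frac\beta2+2H\sqrt{4n_i\zeta^2+2\iota}+H\sqrt d\le\beta+\chi_i.$$

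The residual before clipping is $\phi^\top(\widehat w-w)+b-e_m$. Its absolute value is at most

$$(B+\beta+\chi_i)\|\phi\|_{\Lambda^{-1}}+2H\zeta_{m,h}.$$

Under the additional hypotheses of the lemma, it is at least $-2H\zeta_{m,h}$. Clipping preserves both bounds, because $r_{m,h}+P_{m,h}V\in[0,H-h+1]$. Finally, $\|\phi\|_{\Lambda^{-1}}\le2u_h^k$ by Lemma B.1. ∎

### C.3 Proof of Lemma B.3

Let $\widehat X_{k,h}$ be the sum of $u_h^k(z)^2$ over the step-$h$ samples recorded in episode $k$. Since $\det\bar\Lambda_h^{k+1}\ge(1+\widehat X_{k,h})\det\bar\Lambda_h^k$,

$$\sum_k\min\{1,\widehat X_{k,h}\}\le2d\log(1+MK)\le2d\iota.$$

Condition on the past and on the policies of episode $k$. Then $\widehat X_{k,h}$ is a sum of independent $[0,1]$ variables and has mean $X_{k,h}$. Therefore

$$\mathbb E\min\{1,\widehat X_{k,h}\}\ge1-\mathbb Ee^{-\widehat X_{k,h}}\ge1-e^{-X_{k,h}/2}\ge\tfrac13\min\{1,X_{k,h}\}.$$

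Lemma E.2 with $\delta'=e^{-2\iota}$ gives $\sum_k\min\{1,X_{k,h}\}\le3(4d\iota+4\iota)\le24d\iota$. Take a union bound and sum over $h$. ∎

### C.4 Proof of Lemma B.4

For any policy $\pi$, we have $V^k_{m,h}(s)\ge Q^k_{m,h}(s,\pi_h(s))$, with equality for $\pi=\pi_m^k$. Unrolling both relations over $h$ gives

$$\mathbb E_{s\sim\rho_m}\big[V^\pi_{m,1}(s)-V^{\pi_m^k}_{m,1}(s)\big]\le\sum_h\mathbb E_m^{\pi_m^k}\big[l^k_{m,h}(z_h)\big]-\sum_h\mathbb E_m^\pi\big[l^k_{m,h}(z_h)\big].\tag{6}$$

For any choice of one policy $\pi_m$ per agent, Definition 2.1 implies

$$\frac1M\sum_{m,h}2H\,\mathbb E_m^{\pi_m}[\zeta_{m,h}(z_h)]\le2H^2\zeta.$$

Thus the first sum in (6) is at most $R_i\omega_k+2H^2\zeta$ on average over $m$.

For (2), take $\pi=\pi_m^*$ and use the lower bound in Lemma B.2. On the exceptional sets of (C3), use $l^k_{m,h}\ge-H$, which costs at most $1/(MK)$ in total.

For (3), take $\pi=\pi_m^{k'}$ and use the two-sided bound together with $u_h^k\le u_h^{k'}$. ∎

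### C.5 Proof of Proposition 4.3

**Law of the perturbations.** Conditions (C2) and (C3) are immediate for UCB. For the other strategies, condition on everything preceding the current draw.

In PHE, $\widetilde w_n-\widehat w=\Lambda^{-1}(\sum_j\phi_j\epsilon_j-\xi)$ has law $\mathcal N(0,\sigma^2\Lambda^{-1})$.

In LMC, let $A=I-2\eta\Lambda$. Then $\frac12I\preceq A\preceq I$ and $\|A^J\|\le1/(4BMK)$. Since $\nabla\mathcal L(w)=2\Lambda(w-\widehat w)$, the vector $\widetilde w_n-\widehat w$ is Gaussian. Its mean is $\nu_n=A^J(w_n^0-\widehat w)$, where $w_n^0$ is the starting point. Its covariance is

$$6\eta\sigma^2\sum_{t<J}A^{2t}=3\sigma^2(I-A^{2J})(I+A)^{-1}\Lambda^{-1}.$$

In both cases, $\widetilde w_n-\widehat w=\nu_n+\gamma_n$, where the $\gamma_n$ are independent centered Gaussians with covariance between $\sigma^2\Lambda^{-1}$ and $2\sigma^2\Lambda^{-1}$. For PHE, $\nu_n=0$.

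**Condition (C2).** By Gaussian concentration and a union bound, with probability at least $1-\delta/8$ all draws satisfy

$$\|\gamma_n\|_\Lambda\le\sqrt2\,\sigma\big(\sqrt d+\sqrt{10\iota}\big)\le B-1.$$

Lemma E.1 gives $\|\widehat w\|\le H\sqrt{MK}$. If $\|w_n^0\|\le H\sqrt{MK}+B$, then

$$\|\nu_n\|_\Lambda\le\|A^J\|\sqrt{1+MK}\,\big(2H\sqrt{MK}+B\big)\le1.$$

Consequently $\|\widetilde w_n-\widehat w\|_\Lambda\le B$ and $\|\widetilde w_n\|\le H\sqrt{MK}+B$. Induction over episodes proves these bounds throughout, and (C2) follows.

**Condition (C3).** For fixed $z$,

$$\Pr\Big(\max_n\phi(z)^\top\gamma_n<\sigma\|\phi(z)\|_{\Lambda^{-1}}\Big)\le\Pr(\mathcal N(0,1)<1)^N\le e^{-5\iota}.\tag{7}$$

Outside this event, and given the bounds above, $b(z)\ge(\sigma-1)\|\phi(z)\|_{\Lambda^{-1}}\ge2\beta\|\phi(z)\|_{\Lambda^{-1}}$.

The law of $z_h$ under $\pi_m^*$ is not random. By Fubini's theorem, the set of $z$ for which the event in (7) occurs has expected mass at most $e^{-5\iota}$ under this law. Markov's inequality and a union bound give (C3), with additional failure probability at most $H^3M^2K^2e^{-5\iota}\le\delta/8$.

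**Condition (C1).** The value functions belong to a fixed class with a $1/(MK)$-net $\mathcal V$ in the supremum norm.

For UCB, the class is parametrized by $\widehat w$ and $D=B^2\Lambda^{-1}$. Changing the parameters changes the function by at most $\|\widehat w-\widehat w'\|+\|D-D'\|_F^{1/2}$. Hence $\log|\mathcal V|\le Cd^2(\iota+\log c)$.

For PHE and LMC, the class is $1$-Lipschitz in $N$ vectors of norm at most $H\sqrt{MK}+B$. Hence $\log|\mathcal V|\le CNd(\iota+\log c)$. For $H=1$, we can take $\mathcal V=\{0\}$.

Fix $m,k,h$, a possible time of the last synchronization, and $V\in\mathcal V$. This fixes which agent–episode pairs can enter the dataset. Order these pairs by episode and then by agent, assign feature $0$ to unrecorded samples, and apply Lemma E.3. Take a union bound over all choices. By Lemma E.1, passing from the net to the actual value function adds at most $2$.

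With probability at least $1-\delta/8$, the left side of (C1) is therefore at most $CH\sqrt{d\iota+\log|\mathcal V|}$. This is at most $\beta/2$ when $c$ is large. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 Proof of Theorem 4.6

In the instance, a small shift in one feature is confounded with a small shift in the reward. This creates a false slope, which grows as the variance of past actions shrinks. The learner cannot settle at the optimum, because doing so would drive that variance to zero.

**The instance.** Let $C_1\ge200$ be a large absolute constant, and put

$$\varepsilon=C_1\max\{\zeta,1/\log K\},\qquad \Delta=\frac\zeta\varepsilon=\frac{\min\{1,\zeta\log K\}}{C_1}.$$

Since $K\ge\zeta^{-40}$, we can make $\varepsilon$ as small as we wish by choosing $\zeta_0$ after $C_1$. Constants in $O(\cdot)$ do not depend on $C_1$.

The actions $x$ form a grid in $[\frac14,\frac12]$ that contains both endpoints and has mesh at most $\varepsilon^3$. Write $\Pi$ for projection onto this interval. The states are $s_+,s_-,s_2,s_3$, with features

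$$\phi(s_\pm,x)=\tfrac12\big(1,\;x\pm\varepsilon,\;-\Delta x^2/2\big),\qquad\phi(s_2,x)=\tfrac12(0,\varepsilon,0),\qquad\phi(s_3,x)=\tfrac12(0,0,1).$$

Let $\theta=(1,0,1)$. The reward is $\phi^\top\theta$ in $s_2$ and $s_3$. In the other two states it is

$$r(s_\pm,x)=\phi(s_\pm,x)^\top\theta\pm\frac\zeta2=\frac12-\frac{\Delta x^2}4\pm\frac\zeta2.$$

The optimal action in both is $x=\frac14$.

Call a sample *main* if its state is $s_+$ or $s_-$. Set $c_j=\pm1$ accordingly, and $c_j=0$ for other samples. Let $x_j$ be the action taken. Let $x_j^\pm$ be the actions that the same policy prescribes in $s_\pm$, which are determined before the state is drawn.

After $k$ episodes, let $n,n_2,n_3$ count the main samples and the visits to $s_2,s_3$. Empirical means, variances and covariances below are over the main samples. Write $\bar x$ and $v$ for the mean and variance of their actions.

**Step 1: Concentration.** Let

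$$k_1=\lceil B^2\iota\zeta^{-14}\rceil,\qquad k_2=\lceil k_1\zeta^{-3}\rceil\le\sqrt K.$$

By Azuma's inequality, with probability at least $1-\delta/2$, the following holds for all $k\in[k_1,K]$. Every state has frequency $\frac14+O(\varepsilon^3)$, and $\frac1{Mk}\sum_jc_jx_j^+=O(\varepsilon^3)$. We assume this event and (C2). The rest of the proof is deterministic.

**Step 2: The learner plays the vertex of a parabola.** Let $k\ge k_1$, and let $G$ be the unregularized Gram matrix. Put $f_j=x_j+c_j\varepsilon$. For $t\in\mathbb R^3$,

$$4t^\top Gt=\sum_{j\text{ main}}\big(t_1+t_2f_j-t_3\Delta x_j^2/2\big)^2+n_2\varepsilon^2t_2^2+n_3t_3^2.$$

The last two terms control $t_2$ and $t_3$, and the first then controls $t_1$. Hence $\lambda_{\min}(G)=\Omega(\varepsilon^2Mk)$.

Write the ordinary least-squares estimate as $\theta+t$. Then $t$ minimizes

$$\sum_{j\text{ main}}\big(c_j\zeta-t_1-t_2f_j+t_3\Delta x_j^2/2\big)^2+n_2\varepsilon^2t_2^2+n_3t_3^2.\tag{8}$$

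Comparison with $t=0$ gives $|t_2|\le2\Delta$ and $|t_3|\le2\zeta$. The normal equation for $t_1$ gives $t_1=O(\Delta)$.

The ridge estimate differs from $\theta+t$ by $(I+G)^{-1}(\theta+t)$, which has norm $O(1/(\varepsilon^2k))$. By (C2), $|b|=O(B/(\varepsilon\sqrt k))$. Both quantities are $O(\Delta\varepsilon^6)$. In the states $s_\pm$, the unclipped estimates are $\frac12+O(\Delta)$, so clipping is inactive. Thus

$$Q(s_\pm,x)=\mathrm{const}_\pm-\frac{(1+t_3)\Delta}4(x-x^\circ)^2+O(\Delta\varepsilon^6),\qquad x^\circ=\frac{t_2}{(1+t_3)\Delta}.$$

For $x\in[\frac14,\frac12]$, we have $(x-x^\circ)^2\ge(\Pi x^\circ-x^\circ)^2+(x-\Pi x^\circ)^2$. Some grid point satisfies $(x-x^\circ)^2\le(\Pi x^\circ-x^\circ)^2+\varepsilon^6$. Therefore, in episode $k+1$,

$$x_j^\pm=\Pi x^\circ+O(\varepsilon^3).\tag{9}$$

**Step 3: The variance determines the vertex.** Let $k\ge k_2$. By (9), $x_j^+-x_j^-=O(\varepsilon^3)$ except in the first $k_1$ episodes, which form at most an $\varepsilon^3$ fraction of the data. Step 1 then gives $\mathrm{Cov}(x,c)=O(\varepsilon^3)$ and $\mathrm{Var}(c)=1-O(\varepsilon^6)$.

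The normal equations of (8) for $t_1,t_2$ give

$$t_2=\frac{\zeta\,\mathrm{Cov}(f,c)+\frac12t_3\Delta\,\mathrm{Cov}(f,x^2)}{\mathrm{Var}(f)+(n_2/n)\varepsilon^2}.$$

Here $\mathrm{Cov}(f,c)=\varepsilon+O(\varepsilon^3)$, and the denominator is $v+\frac32\varepsilon^2+O(\varepsilon^4)$. Since $x^2$ is $1$-Lipschitz on $[\frac14,\frac12]$,

$$|\mathrm{Cov}(f,x^2)|\le\sqrt{v\,\mathrm{Var}(f)}=O(v+\varepsilon^2).$$

Using $\zeta=\varepsilon\Delta$ and $|t_3|\le2\zeta$, we obtain

$$x^\circ=F(v)+O(\varepsilon^2+\zeta),\qquad F(v)=\frac{\varepsilon^2}{v+\frac32\varepsilon^2}.$$

Now $\zeta\le\varepsilon/C_1$. For large $C_1$ and small $\zeta_0$, every main action after episode $k_2$ is therefore within $\varepsilon/100$ of $\Pi F(v)$.

**Step 4: The dynamics.** Consider one such episode. Let $\alpha$ be the number of its main samples divided by the new value of $n$, so $\alpha\le4/k_2$. Let $\lambda_1$ and $\lambda_2$ be the means of $x-\bar x$ and $(x-\bar x)^2$ over these samples. Then

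$$\bar x'=\bar x+\alpha\lambda_1,\qquad v'=v+\alpha(\lambda_2-v)-\alpha^2\lambda_1^2.$$

Episodes without main samples change nothing. We measure *time* by summing $\alpha$. Over the episodes after $k_2$, we have $\prod(1-\alpha)\le4k_2/K$. The available time is therefore at least

$$\tfrac12\log(\sqrt K/4)\ge\tfrac15\log K\ge40/\varepsilon.$$

Put $U=F(v)-\bar x$. One episode changes $\bar x$ and $U$ by at most $2\alpha/\varepsilon^2\le\varepsilon/100$. We examine three regions.

*The band $|U|\le\varepsilon/5$.* Here $F(v)\in[0.24,0.51]$, so $v\ge0.46\varepsilon^2$. Also $|\lambda_1|\le\varepsilon/4$ and $\lambda_2\le\varepsilon^2/16$. Hence $v'\le v-0.39\alpha\varepsilon^2$. The function $F$ is convex with $F'=-F^2/\varepsilon^2$, so

$$U'-U\ge\alpha\big(0.39\cdot0.24^2-\varepsilon/4\big)\ge\alpha/100.$$

Together with the bound on one step, this shows that neither $\{U\ge-\varepsilon/10\}$ nor $\{U\ge\varepsilon/10\}$ can be left once entered. The second set is reached within time $1$ of the first.

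*The region $U<-\varepsilon/10$.* Let $\psi=\bar x-\frac14$. In this region,

$$\lambda_1\le-\min\{\psi,\varepsilon/10\}+\varepsilon/100.$$

Suppose the process stays here. Within time $25/\varepsilon+1$ it reaches $\psi\le\varepsilon/50$, and from then on $\psi\le\varepsilon/25$. This forces $F(v)<\frac14$ and $\lambda_2\le\varepsilon^2/625$, so

$$v'\le(1-\alpha)v+\alpha\varepsilon^2/625.$$

After further time $2\log(1/\varepsilon)$, we have $v\le\varepsilon^2$ and hence $F(v)\ge0.4$, a contradiction. The process therefore leaves this region within time $30/\varepsilon$.

*The region $U\ge\varepsilon/10$.* If $\bar x\le0.45$, then $\lambda_1\ge\min\{U,\frac12-\bar x\}-\varepsilon/100\ge0.09\varepsilon$. Thus $\bar x$ reaches $0.45$ within time $3/\varepsilon$ and stays above $0.44$ afterwards.

Whatever happened in the first $k_2$ episodes, the total time needed is below $40/\varepsilon$. Hence $\bar x\ge0.44$ after episode $K$.

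**Step 5: Regret.** A main sample costs $\frac\Delta4(x^2-\frac1{16})\ge\frac\Delta8(x-\frac14)$. Since $n\ge MK/4$,

$$\mathrm{Regret}(K)\ge\frac{n\Delta}8\Big(\bar x-\frac14\Big)\ge\frac{\Delta MK}{200}.\qquad∎$$

### D.2 Proof of Theorem 4.8

Use features $(1,y)/\sqrt2$ and $\theta=(1,1)/\sqrt2$, so that the linear reward is $(1+y)/2$. There are three states and two actions.

| State and action | $y$ | Reward |
|---|---|---|
| $s_1$, either action | $0$ | $1/2$ |
| $s_2$, either action | $\zeta$ | $(1-\zeta)/2$ |
| $s_3$, action 1 | $0$ | $1/2$ |
| $s_3$, action 2 | $1$ | $1$ |

The only model error is $\zeta$, at $s_2$. Ties favor action 1. The first feature is constant, so a transition to a terminal state is exactly linear, as the definition in [6] requires.

Suppose that $s_1$ and $s_2$ have each been recorded at least $n\ge1200B^2/\zeta^2$ times, and that nobody has played action 2 in $s_3$. All data are then fitted exactly by the unit vector $\theta'=(1,-1)/\sqrt2$, so $\widehat w-\theta'=-\Lambda^{-1}\theta'$.

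One sample from each of $s_1,s_2$ gives a Gram matrix with determinant $\zeta^2/4$ and trace at most $3/2$. Lemma B.1 therefore gives $\lambda_{\min}(\Lambda)\ge n\zeta^2/18$. By (C2),

$$|\phi^\top\widehat w+b-\phi^\top\theta'|\le\frac{(B+1)\sqrt{18}}{\zeta\sqrt n}<\frac14.$$

Hence $Q(s_3,1)>\frac14>Q(s_3,2)$. By induction, action 2 is never played in $s_3$, and every visit to $s_3$ costs $\frac12$.

For (a), start all agents in $s_1$ for $K/4$ episodes, then in $s_2$ for $K/4$ episodes, and then in $s_3$. The regret is $MK/4$.

For (b), the first episode has $\Lambda=I$ and $\widehat w=0$. Every agent has $Q(s_3,1)=1$. This holds surely for UCB, and with probability at least $1-Me^{-5\iota}$ for PHE and LMC by (7). So nobody plays action 2 in $s_3$ during that episode. Since $M\ge5000\iota$, Hoeffding's inequality shows that, with probability at least $1-\delta/4$, at least $M/4$ agents start the first episode in each of $s_1,s_2$, and $s_3$ is visited at least $MK/4$ times overall. The regret is then at least $MK/8$. ∎

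## Appendix E. Auxiliary Lemmas

In Lemmas E.1 and E.3, $\Lambda=I+\sum_{j\le n}\phi_j\phi_j^\top$.

**Lemma E.1** (see [20]). For real $e_1,\dots,e_n$, we have $\|\sum_j\phi_je_j\|^2_{\Lambda^{-1}}\le\sum_je_j^2$.

*Proof.* If $\Phi$ has rows $\phi_j^\top$, then $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$. ∎

**Lemma E.2.** Let $Z_j\in[0,1]$ be adapted, with conditional means $p_j$. Each of the following holds for all $n$ simultaneously with probability at least $1-\delta'$:

$$\sum_{j\le n}Z_j\le2\sum_{j\le n}p_j+\log\frac1{\delta'},\qquad\sum_{j\le n}p_j\le2\sum_{j\le n}Z_j+2\log\frac1{\delta'}.$$

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_j(Z_j-2p_j)$ and $\exp\sum_j(p_j/2-Z_j)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma E.3** ([1, Theorem 1]). Let $\phi_j$ be predictable with $\|\phi_j\|\le1$, and let $\xi_j$ be martingale differences with $|\xi_j|\le H$. With probability at least $1-\delta'$,

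$$\Big\|\sum_{j\le n}\phi_j\xi_j\Big\|^2_{\Lambda^{-1}}\le H^2\Big(d\log(1+n)+2\log\frac1{\delta'}\Big).$$
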